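# On the existence of a universally optimal criterion for linear model selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** A model selection rule is asymptotically optimal if the ratio of its loss to that of the oracle tends to one. Some lists of models admit such a rule and others do not. We ask whether a single criterion can be optimal on every list that admits one, and answer this question for normal linear regression with known variance. Let $p_n$ be the number of available regressors, and suppose the oracle risk is at least of order $r_n$. If $p_n=O(r_n)$, Mallows' $C_p$ has this property for every design. So does the cross-validatory predictive density, provided the validation sets have small leverage. If $p_n/r_n$ is unbounded, no criterion has it, even for orthogonal regressors. The impossibility covers every method whose winner also wins its pairwise comparisons, including information criteria, cross-validation and Bayes factors. We also give lists on which the oracle can be matched, but not by penalized least squares with any deterministic penalty.

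*AMS subject classifications:* Primary 62J05; secondary 62C20, 62F15.

*Keywords and phrases:* coherence, cross-validation, Mallows' $C_p$, oracle, predictive density.

## Contents

1. Introduction
2. Basic results – case with $p_n=O(r_n)$
3. Case with $p_n/r_n$ unbounded
4. The cross-validatory predictive criterion
5. Concluding remarks

Appendix

## 1. Introduction

Most methods of model selection give each candidate a score and choose the candidate with the best score. When the purpose is prediction, the usual justification for a score is that the chosen model does asymptotically as well as an oracle who knows the true regression. No method can do this on every list of candidates. The most one can ask of a criterion is that it should match the oracle whenever this is possible at all. This article determines when such a criterion exists.

Sufficient conditions for the optimality of $C_p$ [16], AIC and cross-validation are given by Shibata [20], Li [15], Polyak and Tsybakov [18] and Shao [19]; see the surveys [1, 10] and the recent discussion in [9]. These conditions limit the number of competing models, as do finite sample bounds such as that of Bellec and Zhang [3]. On large lists $C_p$ can fail badly (Birgé and Massart [5]), and the standard remedy is a penalty adapted to the complexity of the list (Barron, Birgé and Massart [2]). For the list of all subsets of orthogonal regressors, no procedure matches the oracle (Foster and George [11]). Minimax results on aggregation, such as [17], concern the worst list of a given size. None of these results says whether a criterion that fails on a given list could have been replaced by a rule that succeeds there. The impossibility theorem of Yang [22] concerns a different conflict, between consistency and minimax rates.

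Our starting point is the work of Chakrabarti and Samanta [6], who prove the optimality of a geometric mean of cross-validatory predictive densities. Two features of their work suggest the present question. First, geometric averaging gives each model a single score, so the resulting intrinsic Bayes factors [4] are mutually consistent, and removing losing models from the list never changes the winner. Second, their condition (2.3) compares the total number of regressors with the oracle risk, and requires the former to be negligible. They leave open the case where the number of regressors is of the order of the sample size, as well as the choice of the validation size. (For out-of-sample loss with a Gaussian random design, the first problem is studied by Leeb [14].) We show that the two features are linked. The ratio of the number of regressors to the oracle risk decides exactly whether a method based on scores can be optimal wherever optimality is possible.

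We now describe the setup. Let $y=\mu+e$, where $\mu\in\mathbb R^n$ is arbitrary and $e\sim N(0,\sigma^2I_n)$. The variance is known, and we take $\sigma^2=1$. The design $X$ is an $n\times p_n$ matrix of full column rank, and $\Pi$ is the projection on its column space. A model is a subset $\alpha$ of the columns, with projection $P_\alpha$. Its loss and risk are

$$
L(\alpha)=\|\mu-P_\alpha y\|^2,\qquad R(\alpha)=\|(I-P_\alpha)\mu\|^2+|\alpha|. \tag{1.1}
$$

These are $n$ times the corresponding quantities in [6]. A *list* $\mathcal A_n$ is any nonempty collection of models. We write $L^*$ and $R^*=R^*(\mu)$ for the minima of $L$ and $R$ over the list. Mallows' criterion is

$$
C(\alpha)=\|y-P_\alpha y\|^2+2|\alpha| .
$$

Fix a sequence $r_n\to\infty$. A rule $\hat\alpha$, possibly randomized, is *optimal* on $(\mathcal A_n)$ if for all $c,\epsilon>0$,

$$
\sup_{\mu:\,R^*(\mu)\ge cr_n}P_\mu\{L(\hat\alpha)>(1+\epsilon)L^*\}\to0, \tag{1.2}
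$$

an empty supremum being zero. This is the notion of [6, 15, 19], required for all regressions whose oracle risk is at least of order $r_n$. The sequence $(\mathcal A_n)$ is *attainable* if some rule is optimal on it. That rule may be designed specially for these lists.

A *method* assigns a rule $\hat\alpha(y,\mathcal A)$ to every list $\mathcal A$. It is *universal* if it is optimal on every attainable sequence of lists. It is *coherent* if

$$
\hat\alpha(y,\mathcal A)=\beta\ \text{ and }\ \alpha\in\mathcal A\quad\Longrightarrow\quad\hat\alpha(y,\{\alpha,\beta\})=\beta . \tag{1.3}
$$

A randomized method uses the same auxiliary randomization for all lists. Condition (1.3) is a weak form of the independence of irrelevant alternatives of Chernoff [7].

Minimizing any criterion $\Gamma_n(y,X,\alpha)$, with ties broken in a fixed order, is coherent. Examples are AIC, BIC, cross-validation with any fixed splitting scheme, marginal likelihoods with arbitrary priors, and the criterion of [6]. Our main result is the following.

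**Theorem 1.1.** *The following statements are equivalent.*

(a) $p_n=O(r_n)$.

(b) *For every sequence of designs, minimization of $C(\alpha)$ is universal.*

(c) *For some sequence of designs with orthonormal columns, there is a coherent universal method.*

Condition (3.3) of [6], that all models stay away from the truth, corresponds to $r_n=n$. In that case (a) always holds, even when $p_n$ is proportional to $n$.

In Section 2 we show that (a) implies (b), by a finite sample comparison of $C_p$ with two Bayes rules. Clearly (b) implies (c). In Section 3 we show that (c) implies (a), and also that penalties adapted to the list do not remove the difficulty. Section 4 treats the cross-validatory predictive criterion, and Section 5 contains some remarks. Proofs are collected in the Appendix. The suffix $n$ is often dropped.

## 2. Basic results – case with $p_n=O(r_n)$

The *regret* of a rule at $\mu$ is $E_\mu\{L(\hat\alpha)-L^*\}$. For a given list, let $B_0$ be the smallest possible average regret when the mean is drawn from $N(0,\Pi)$. Let $B_\mu$ be the smallest possible average regret when the mean is drawn from $N(\mu/\sqrt5,\tfrac45\Pi)$.

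**Theorem 2.1.** *For every design, list and $\mu$, there is a random variable $W\ge0$ such that*

$$
L(\alpha)-L^*\le W+2\{C(\alpha)-\min_{\mathcal A}C\}\quad\text{for all }\alpha\in\mathcal A,
\qquad E_\mu W\le15B_\mu+58B_0 . \tag{2.1}
$$

*In particular, the regret of $C_p$ at $\mu$ is at most $15B_\mu+58B_0$.*

**Remark 2.1.** The number of models does not appear in (2.1). Suppose that some rule has regret at most $\epsilon R^*+D$ at every mean. Under the two priors, the average risk of model $\alpha$ is $p_n$ and $\frac15R(\alpha)+\frac45p_n$, respectively. Hence $C_p$ has regret at most

$$
3\epsilon R^*+70\epsilon p_n+73D .
$$

Taking $\epsilon=0$, the maximum regret of $C_p$ on any list is at most 73 times the minimax regret on that list.

Now consider a criterion $\Gamma$ satisfying

$$
\max_\alpha\frac{|\Gamma(\alpha)-C(\alpha)|}{L(\alpha)+r_n}\xrightarrow{p}0\quad\text{uniformly in }\mu . \tag{2.2}
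$$

**Theorem 2.2.** *If $p_n=O(r_n)$, then minimization of any criterion satisfying (2.2) is universal. In particular, $C_p$ is universal.*

For well conditioned designs the attainable lists have a simple description.

**Corollary 2.1.** *Suppose that $p_n=O(r_n)$ and that the condition number of $X'X$ is bounded. Then $(\mathcal A_n)$ is attainable if and only if $\log|\mathcal A_n|=o(r_n)$.*

The sufficiency in Corollary 2.1 is classical. Proofs of these three results are given in the Appendix.

## 3. Case with $p_n/r_n$ unbounded

**Theorem 3.1.** *Suppose that $p_n/r_n$ is unbounded and that $X$ has orthonormal columns.*

(a) *No coherent method is universal. More precisely, a coherent method that is optimal on all sequences of two-model lists fails to be optimal on some attainable sequence of lists.*

(b) *There is an attainable sequence of lists on which no rule minimizing $\|y-P_\alpha y\|^2+\mathrm{pen}_n(\alpha)$ is optimal. Here the deterministic penalty may depend on the list in any way.*

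(c) *Given $K<\infty$, the lists in (b) can be chosen so that, along a subsequence, $R^*(0)\ge r_n/4$ and the loss of $C_p$ at $\mu=0$ exceeds $KL^*$ with probability tending to one.*

We describe the construction here. Pass to a subsequence on which $p_n/r_n\to\infty$, and use one-model lists for the remaining $n$. Work in an orthonormal basis extending the columns of $X$, so that a model is a set of coordinates. We write $y_A$ for the restriction of $y$ to a set $A$.

We first fix some constants. Let $\gamma_v=N(0,v)$, $\gamma=\gamma_1$ and

$$
I(x)=\tfrac12(x-1-\log x).
$$

Let $\psi(x)=1$ if $|x|$ exceeds the median of $|x|$ under $\gamma$, and $\psi(x)=-1$ otherwise. Put $\kappa=\int x^2\psi\,d\gamma\in(0,1)$ and $\eta=\kappa/24$. Fix any integer $\tau\ge\eta^{-2}$. For a small $\delta>0$ define

$$
\rho=\tau I\Big(2-\frac1{2\tau}\Big)-\frac{\eta^2}4,\qquad
v=\frac{2\tau+2\delta}{\tau+\frac12},\qquad
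t=2\tau-\frac12-4\delta . \tag{3.1}
$$

The value of $\delta$ is fixed in the Appendix. None of these constants depends on $n$.

For an integer $b$, let $M=\lceil e^{\rho b}\rceil$ and $N=(1+M\tau)b$. Choose $b=b_n\to\infty$ so slowly that $b\le r_n$ and $N\le p_n/r_n$. Put

$$
m=\lfloor r_n/b\rfloor,\qquad d=mb .
$$

Then $r_n/2\le d\le r_n$, and there is room for $m$ disjoint *blocks* of $N$ regressors each.

A *menu* in a block consists of a *base* $H$ and at most $M$ *alternatives*

$$
A_i=(H\setminus D_i)\cup T_i .
$$

Here $D_i\subset H$, the *tails* $T_i$ are disjoint from $H$ and from each other, and

$$
|H|\le2b,\qquad |D_i|\le(\tfrac12+\delta)b,\qquad \big||T_i|-\tau b\big|\le\delta b. \tag{3.2}
$$

We call the base and the alternatives the *options* of the menu.

Given one menu in each block, a *composite model* is obtained by choosing an option in every block, except that in at most $m/b^2$ *exceptional* blocks it may use any set of at most $2\tau b$ coordinates. Fix also a set $\beta$ of $\lfloor(1-\delta)d\rfloor$ coordinates from the blocks. Our list is

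$$
\mathcal A=\{\beta\}\cup\{\text{composite models}\}. \tag{3.3}
$$

The following rule is adapted to this list. Always *retain* the base, and retain an alternative $A_i$ if $\|y_{T_i}\|^2\ge tb$. Then minimize $C$ over $\beta$ and the composite models whose nonexceptional options are all retained.

**Proposition 3.1.** *For every choice of menus, this rule is optimal on the lists (3.3).*

We now draw the menus at random. In a *random layout* of a block, each coordinate is independently assigned to $H$ with probability $b/N$, and to each of $T_1,\ldots,T_M$ with probability $\tau b/N$. The sets $D_1,\ldots,D_M$ are then independent uniformly distributed subsets of $H$. The associated menu keeps the alternatives satisfying (3.2). If $|H|>2b$, it consists only of an empty base.

We also use a *sparse prior* for the mean in a block. Each coordinate belongs to a set $S$ independently with probability $(\tau+\frac12)b/N$. The $\mu_j$ are independent $N(0,v-1)$ on $S$ and are zero elsewhere.

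**Lemma 3.1.** *There is $c>0$ such that, for all large $b$, one can construct on a block a triple $(y,S,\mathcal L)$ with the following properties.*

(i) *The pair $(y,S)$ is distributed as the data and the support under the sparse prior.*

(ii) *$\mathcal L$ is a random layout, independent of $y$.*

(iii) *With probability at least $1-e^{-cb}$, $S$ is an alternative in the menu of $\mathcal L$.*

The lemma gives two valid accounts of the same data. In the first, a certain model $\alpha$ carries the signal, and an optimal method must prefer $\alpha$ to $\beta$. In the second, the signal is unrelated to the list, and an optimal method must choose $\beta$ from the list. Since the list contains $\alpha$, these requirements contradict (1.3).

Proposition 3.1, Lemma 3.1 and Theorem 3.1 are proved in the Appendix. The proof of the lemma uses the soft covering argument of Wyner [21]; see also Cuff [8].

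## 4. The cross-validatory predictive criterion

Let $V_1,\ldots,V_s$ be validation sets of size $k$, with every observation belonging to the same number of them. Using the flat prior on the coefficients of each model, the rule studied in [6] maximizes

$$
\mathrm{CV}(\alpha)=\frac1s\sum_{i=1}^s\log f_\alpha(y_{V_i}\mid y_{V_i^c}), \tag{4.1}
$$

where $f_\alpha$ is the posterior predictive density. In this section subscripts refer to the original observations.

Let $h_n$ be the largest eigenvalue among the $V_i\times V_i$ submatrices of $\Pi$. Note that $h_n\le k\max_j\Pi_{jj}$.

**Theorem 4.1.** *If $p_n=O(r_n)$ and $h_n\to0$, maximization of (4.1) is universal. If $p_n/r_n$ is unbounded and $X$ has orthonormal columns, it is not universal for any choice of validation sets made independently of the list.*

The second assertion is a case of Theorem 3.1(a). The first is proved in the Appendix.

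**Remark 4.1.** The choice $k/n\to1$ made in [6] is not universal when $p_n\asymp r_n$. Compare the empty model with the full model, and take $\mu=\Pi\mu$ with $\|\mu\|^2=2p_n$. By formula (2.1) of [6] and concavity of the log determinant,

$$
2\{\mathrm{CV}(\text{empty})-\mathrm{CV}(\text{full})\}\ge p_n\log\frac n{n-k}-\|\Pi y\|^2 .
$$

Since $\|\Pi y\|^2/p_n\to3$ in probability, the empty model is chosen with probability tending to one. Its loss is asymptotically twice that of the oracle.

## 5. Concluding remarks

When the number of regressors is at most of the order of the oracle risk, a failure of $C_p$ to match the oracle is shared by every rule. Beyond this range, every coherent method fails on some attainable list.

Coherence is the source of the obstruction, since universal methods always exist. For each list, take a rule that minimizes, to within $1/n$, the smallest $u$ for which

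$$
\sup_{R^*\ge ur_n}P_\mu\{L(\hat\alpha)>(1+u)L^*\}\le u .
$$

This method is universal but not practical. It would be useful to find an explicit one. The rule of Proposition 3.1 suggests examining the regressors that a model adds to a competitor separately from those that it removes.

The lists of Section 3 were built for the proof, and we make no claim that they resemble lists used in practice. Our positive results assume normal errors with known variance. The condition $h_n\to0$ forces $p_n=o(n)$, so the case of $p_n$ proportional to $n$ is covered here for $C_p$ but not for (4.1).

## Appendix

We use the following standard inequalities. For real $q>0$, the Chernoff bound gives

$$
\begin{aligned}
P(\chi^2_j\ge xq)&\le e^{-qI(x)}\qquad(j\le q,\ x>1),\\
P(\chi^2_j\le xq)&\le e^{-qI(x)}\qquad(j\ge q,\ x<1).
\end{aligned} \tag{6.1}
$$

For a positive semidefinite matrix $G$ and $x>0$, Lemma 1 of [12] states that each of the inequalities

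$$
-2\|G\|_F\sqrt x\le e'Ge-\operatorname{tr}G\le2\|G\|_F\sqrt x+2\|G\|x \tag{6.2}
$$

fails with probability at most $e^{-x}$. Sudakov's inequality [13, Theorem 3.18] states that if $J$ vectors $x_j$ are at mutual distance at least $\Delta$, then $E\max_jx_j'e\ge c\Delta\sqrt{\log J}$ for an absolute constant $c>0$.

Put

$$
\xi(\alpha)=C(\alpha)-\|e\|^2-L(\alpha)=2e'(I-P_\alpha)\mu-2(e'P_\alpha e-|\alpha|).
$$

The next lemma is a version of the usual estimates behind the optimality of $C_p$.

**Lemma 6.1.** (a) *For $0<\epsilon\le1$,*

$$
E\exp\Big[\frac\epsilon{36}\{|\xi(\alpha)|-\epsilon L(\alpha)\}\Big]\le2e^{-\epsilon^2R(\alpha)/72}. \tag{6.3}
$$

*Hence the maximum of $|\xi|-\epsilon L$ over $J$ models is at most $36\{\log(2J)+x\}/\epsilon$ with probability at least $1-e^{-x}$.*

(b) *If $\log|\mathcal A|\le KR^*$, then $P(L^*<c_KR^*)\le e^{-R^*}$, where $c_K>0$ depends only on $K$.*

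*Proof.* The linear and quadratic terms of $\xi$ are independent. For $\lambda=\epsilon/36$,

$$
\log Ee^{\lambda(\pm\xi-\epsilon L)}
=(2\lambda^2-\lambda\epsilon)\|(I-P_\alpha)\mu\|^2
+|\alpha|\Big[\pm2\lambda-\tfrac12\log\{1+2\lambda(\epsilon\pm2)\}\Big].
$$

Since $-\log(1+u)\le-u+u^2$ for $|u|\le\frac12$, this is at most $(18\lambda^2-\lambda\epsilon)R(\alpha)$. This proves (a).

For (b), choose $x<1$ with $I(x)\ge2(K+1)$. A model with $|\alpha|<R^*/2$ has $L(\alpha)\ge R^*/2$. For any other model, (6.1) gives $P\{L(\alpha)<xR^*/2\}\le e^{-(K+1)R^*}$. Sum over the list. $\square$

In particular, $C_p$ is optimal whenever $\log|\mathcal A_n|=o(r_n)$. Thus two-model lists are attainable.

*Proof of Theorem 2.1.* Write

$$
a_\alpha=\mu'P_\alpha\mu-|\alpha|,\qquad l_\alpha=\mu'P_\alpha e,\qquad q_\alpha(e)=e'P_\alpha e-|\alpha| ,
$$

and let $\phi(x)=E\max_\alpha(a_\alpha+xl_\alpha)$. The function $\phi$ is convex. When the mean is $\theta$, the loss of $\alpha$ is $\|\theta\|^2$ minus the *gain* $\theta'P_\alpha\theta-e'P_\alpha e$.

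First let $\theta\sim N(0,\Pi)$. The vectors $u=(\theta+\Pi e)/\sqrt2$ and $w=(\theta-\Pi e)/\sqrt2$ are independent $N(0,\Pi)$, and the gain is $2u'P_\alpha w$. Since $u$ is a function of the data and $w$ is independent of the data, every rule has expected gain zero. Therefore

$$
B_0=2E\max_\alpha u'P_\alpha w=E\max_\alpha\{q_\alpha(\theta)-q_\alpha(e)\}. \tag{6.4}
$$

By Jensen's inequality,

$$
E\max_\alpha q_\alpha(e)\le B_0,\qquad E\max_\alpha\{-q_\alpha(e)\}\le B_0. \tag{6.5}
$$

Next let $\theta=(\mu+2g)/\sqrt5$ with $g\sim N(0,\Pi)$. The gain is

$$
\tfrac15(a_\alpha+4\mu'P_\alpha g)+\{\tfrac45q_\alpha(g)-q_\alpha(e)\}.
$$

By (6.5), the term in braces, evaluated at any random index, has expectation between $-\frac95B_0$ and $\frac95B_0$. So the expected gain of the oracle is at least $\frac15\phi(4)-\frac95B_0$.

Since $E(g\mid y)\sim N(0,\frac49\Pi)$, the expected gain of any rule is at most $\frac15\phi(\frac83)+\frac95B_0$. Convexity gives $\phi(\frac83)\le\frac13\phi(0)+\frac23\phi(4)$. Hence

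$$
\phi(4)-\phi(0)\le15B_\mu+54B_0. \tag{6.6}
$$

Finally let the mean be $\mu$. Then $L=\|\mu\|^2-(a-q)$ and $C=\|y\|^2-(a+2l+q)$. The identity

$$
a-q=2(a+2l+q)-(a+4l)-3q
$$

gives the first inequality in (2.1) with

$$
W=\max(a-q)-2\max(a+2l+q)+\max(a+4l)+3\max q .
$$

Applying it to a minimizer of $C$ shows that $W\ge0$. Also $E\max(a+2l+q)\ge\max a=\phi(0)$. By (6.5), $EW\le\phi(4)-\phi(0)+4B_0$, and (6.6) completes the proof. $\square$

*Proof of Theorem 2.2.* Let $\tilde\alpha$ be optimal on $(\mathcal A_n)$ and let $\hat\alpha$ minimize $\Gamma$. Take means with $R^*(\mu)\ge cr_n$ along a subsequence. By Lemma 6.1(b), it is enough to prove $L(\hat\alpha)-L^*=o_p(R^*)$ along a further subsequence.

There are at most $2^p$ models. By Lemma 6.1(a) and (2.2), for each fixed $0<\epsilon\le\frac14$,

$$
(1-2\epsilon)L(\hat\alpha)\le(1+2\epsilon)L^*+72p/\epsilon+2\epsilon r_n \tag{6.7}
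$$

with probability tending to one. The same bound holds for the minimizer of $C$. Since $L^*\le R^*+\|\Pi e\|^2$, this settles the case $p/R^*\to0$. We may therefore assume that $p\asymp R^*\asymp r_n$.

We first check that (1.2) applies under the two priors of Theorem 2.1. A model with $|\alpha|>p/2$ has risk at least $p/2$. For any other model, $\|(\Pi-P_\alpha)\theta\|^2$ is stochastically at least $\frac45\chi^2_{p-|\alpha|}$. Apply (6.1) with $q=p/2$ and $x<1$ such that $I(x)\ge2$, and sum over the models. This shows that $R^*(\theta)\ge c'p$ with probability tending to one, for some $c'>0$. Hence $L(\tilde\alpha)/L^*\to1$ in probability under both priors.

Under $N(0,\Pi)$, all losses are bounded by $\|\theta\|^2+\|\Pi e\|^2$. Uniform integrability gives

$$
B_0(\mathcal A)=o(p). \tag{6.8}
$$

This step used only attainability and $p\asymp r_n$.

Now let

$$
\mathcal B=\{\alpha\in\mathcal A:\|(I-P_\alpha)\mu\|^2\le Kp\},
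$$

where $K$ is a large constant. Under the prior $\theta=(\mu+2g)/\sqrt5$, the oracle loss, and hence $L(\tilde\alpha)$, is at most a constant times $p$ with probability tending to one. Moreover,

$$
\|(I-P_{\tilde\alpha})\mu\|\le\{5L(\tilde\alpha)\}^{1/2}+2\|g\| .
$$

So $\tilde\alpha\in\mathcal B$ with probability tending to one if $K$ is large enough.

Replace $\tilde\alpha$ by a fixed member of $\mathcal B$ whenever it falls outside $\mathcal B$. The resulting rule exceeds the oracle loss of $\mathcal B$ by $o_p(p)$. Its loss is bounded by a constant times $p+\|g\|^2+\|\Pi e\|^2$. Hence $B_\mu(\mathcal B)=o(p)$. By (6.4) and (6.8), also $B_0(\mathcal B)\le B_0(\mathcal A)=o(p)$.

Return to the mean $\mu$. By (6.7), for large $K$ the minimizers of $\Gamma$, $C$ and $L$ over $\mathcal A$ all have loss at most $Kp$ with probability tending to one. They then belong to $\mathcal B$, and (2.2) gives $C(\hat\alpha)-\min C=o_p(p)$. Theorem 2.1, applied to $\mathcal B$, yields $L(\hat\alpha)-L^*=o_p(p)$. $\square$

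*Proof of Corollary 2.1.* Sufficiency was noted after Lemma 6.1. Suppose that the lists are attainable and that $\log|\mathcal A|\ge cr_n$ along a subsequence. Then $p\asymp r_n$, so (6.8) holds.

By greedy selection and the bound on the size of a Hamming ball, there are $c_1,c_2>0$ and at least $e^{c_2p}$ models in the list with pairwise symmetric differences at least $c_1p$.

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $X'X$. A column outside a model $\alpha'$ has squared distance at least $\lambda_{\min}$ from the span of $\alpha'$. It follows that $\lambda_{\max}\|(I-P_{\alpha'})P_\alpha\|_F^2\ge\lambda_{\min}|\alpha\setminus\alpha'|$. Adding the symmetric inequality gives

$$
\|P_\alpha-P_{\alpha'}\|_F^2\ge c_3p
$$

for the selected pairs, with $c_3>0$.

Since $\|P_\alpha-P_{\alpha'}\|\le1$, (6.2) shows that $\|(P_\alpha-P_{\alpha'})u\|^2\ge c_3p/2$ except with probability $e^{-c_3p/16}$. Keep $\lfloor e^{c_4p}\rfloor$ of the models, with $c_4>0$ small. All their vectors $P_\alpha u$ are then separated with probability tending to one. Sudakov's inequality, applied to (6.4) conditionally on $u$, gives $\liminf B_0/p>0$. This contradicts (6.8). $\square$

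*Choice of $\delta$.* Define

$$
\nu_\pm=(1\pm\eta\psi)\gamma,\qquad \nu=\gamma_v+\frac{\gamma_v-\nu_+}{2\tau}.
$$

For $0\le\delta<\frac14$ we have $1<v<2$ and $\nu_+\le2\gamma\le3\gamma_v$. Thus all three are probability measures, and

$$
\tfrac12\nu_++\tfrac12\nu_-=\gamma,\qquad
\tfrac12\nu_++\tau\nu=(\tau+\tfrac12)\gamma_v. \tag{6.9}
$$

The second moment $\omega$ of $\nu$ satisfies $\tau\omega=2\tau+2\delta-\frac12(1+\eta\kappa)$. Put

$$
\rho_0=\tfrac12\mathrm{KL}(\nu_+\|\gamma)+\tfrac12\mathrm{KL}(\nu_-\|\gamma)+\tau\,\mathrm{KL}(\nu\|\gamma).
$$

Bounding Kullback–Leibler divergence by chi-square divergence gives $\mathrm{KL}(\nu_\pm\|\gamma)\le\eta^2$ and $\mathrm{KL}(\nu\|\gamma_v)\le1/(2\tau^2)$. Also

$$
\mathrm{KL}(\nu\|\gamma)-\mathrm{KL}(\nu\|\gamma_v)=\tfrac12\{(1-1/v)\omega-\log v\}\le I(\omega).
$$

Therefore $\rho_0\le\frac32\eta^2+\tau I(\omega)$.

At $\delta=0$ we have $\omega\ge\frac32$. Since $I'\ge\frac16$ on $[\frac32,\infty)$,

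$$
\tau I(\omega)\le\tau I\Big(2-\frac1{2\tau}\Big)-\frac{\eta\kappa}{12}=\rho-\frac74\eta^2 .
$$

Note also that $I(\frac14)>I(2)$. By continuity we can fix $\delta\in(0,\frac14)$ so small that

$$
\rho_0<\rho,\qquad
(\tau+\delta)I\Big(\frac{(\sqrt t-\delta)^2}{\tau+\delta}\Big)>\rho,\qquad
(\tau-\delta)I\Big(\frac\tau{4(\tau-\delta)}\Big)>\rho. \tag{6.10}
$$

By (6.1), there is then $c>0$ such that, for every menu and all large $b$,

$$
\sum_iP\{\|e_{T_i}\|\ge(\sqrt t-\delta)\sqrt b\}\le e^{-cb},\qquad
P\{\min_i\|e_{T_i}\|^2<\tau b/4\}\le e^{-cb}. \tag{6.11}
$$

Since $\log M=O(b)$, (6.2) also gives, uniformly over menus,

$$
EU^2=O(b^2),\qquad\text{where }U=\|e_H\|^2+\max_i\|e_{T_i}\|^2. \tag{6.12}
$$

*Proof of Proposition 3.1.* Fix $0<\epsilon<1$. First consider one block, and compute $L$, $R$ and $\xi$ within it. We claim that there is $Z\ge0$, with $EZ=o(b)$ uniformly over menus and means, such that

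$$
|\xi(A)|\le\epsilon L(A)+Z\quad\text{for every retained option }A, \tag{6.13}
$$

$$
L(H)\le(1+\epsilon)L(A)+Z\quad\text{for every discarded option }A. \tag{6.14}
$$

Call $A_i$ *strong* if $\|\mu_{T_i}\|^2>\delta^2b$, and *weak* otherwise. Let $j$ be the number of strong alternatives. Because the tails are disjoint, every option has squared bias at least $(j-1)\delta^2b$.

For (6.13), put $Y_A=(|\xi(A)|-\epsilon L(A))_+$. By (6.3),

$$
E(Y_A-x)_+\le\frac{72}\epsilon\exp\Big\{-\frac{\epsilon^2R(A)}{72}-\frac{\epsilon x}{36}\Big\},\qquad x\ge0 .
$$

The bias bound shows that the sum of $EY_A$ over the base and the strong alternatives is $O(1)$. A weak alternative is retained only if $\|e_{T_i}\|\ge(\sqrt t-\delta)\sqrt b$. So by (6.11),

$$
\sum_{A\text{ weak}}E[Y_A;\,A\text{ retained}]\le b^2e^{-cb}+\frac{72M}\epsilon e^{-\epsilon b^2/36}\to0 .
$$

Thus the maximum of $Y_A$ over the retained options has expectation $O(1)$.

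For (6.14), let $Z'$ be the maximum of $\{L(H)-(1+\epsilon)L(A_i)\}_+$ over the discarded alternatives, or zero if there are none. We have

$$
L(H)-L(A_i)\le\|e_{D_i}\|^2+\|\mu_{T_i}\|^2-\|e_{T_i}\|^2. \tag{6.15}
$$

If $A_i$ is discarded, then $\|\mu_{T_i}\|\le\sqrt{tb}+\|e_{T_i}\|$, and the right side is at most $2tb+2U$. By (6.12), $EZ'=o(b)$ will follow once $P(Z'>0)\to0$ uniformly.

If $j\ge\sqrt b$, this holds because $\epsilon L(A_i)\ge\epsilon\delta^2b(\sqrt b-1)$ for all $i$.

Suppose that $j<\sqrt b$. With probability tending to one, $\|e_H\|^2\le3b$ and $\|e_{T_i}\|^2\ge\tau b/4$ for all $i$. The right side of (6.15) is then negative for all weak alternatives. By Chebyshev's inequality, except with probability $O(b^{-0.3})$, all strong alternatives satisfy

$$
\big|\|e_{D_i}\|^2-|D_i|\big|\le b^{0.9},\qquad
\big|\|e_{T_i}\|^2-|T_i|\big|\le b^{0.9},\qquad
|e_{T_i}'\mu_{T_i}|\le b^{0.4}\|\mu_{T_i}\| .
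$$

For a discarded strong alternative we then have $\|\mu_{T_i}\|=O(\sqrt b)$, and the right side of (6.15) equals

$$
\begin{aligned}
&\|e_{D_i}\|^2+\|y_{T_i}\|^2-2\|e_{T_i}\|^2-2e_{T_i}'\mu_{T_i}\\
&\qquad\le\{\tfrac12+\delta+t-2(\tau-\delta)\}b+O(b^{0.9})=-\delta b+O(b^{0.9}).
\end{aligned}
$$

This is negative for large $b$, and the claim follows.

We now combine the blocks, writing $Z_g$ for the variable $Z$ of block $g$. Coordinates outside the blocks add a common term to all values of $C$ and a common nonnegative term to all losses. They may be ignored in proving (6.16) below.

The number of ways to choose the exceptional blocks and the sets used in them is at most

$$
2^m(N+1)^{2\tau m/b}=e^{O(m)} .
$$

Let $Z_0$ be the maximum of $(|\xi|-\epsilon L)_+$ over these choices, each computed on its exceptional blocks, and over $\beta$. Lemma 6.1(a) gives $Z_0=O_p(m)$. Hence $\bar Z=\sum_{g=0}^mZ_g=o_p(d)$, uniformly over menus and means.

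By additivity and (6.13), every model considered by the rule satisfies $|\xi|\le\epsilon L+\bar Z$. Replace the discarded options of the oracle model by bases. By (6.14), this gives a model considered by the rule with loss at most $(1+\epsilon)L^*+\bar Z$. Therefore

$$
(1-\epsilon)L(\hat\alpha)\le(1+\epsilon)^2L^*+4\bar Z. \tag{6.16}
$$

Since $\log|\mathcal A|=O(d)$, Lemma 6.1(b) shows that $\bar Z/L^*\to0$ in probability, uniformly over $R^*\ge cr_n$. As $\epsilon$ is arbitrary, (1.2) follows. $\square$

*Proof of Lemma 3.1.* Draw a random layout $\mathcal L^0$ and an independent index $J$, uniform on $\{1,\ldots,M\}$. Put $S=(H\setminus D_J)\cup T_J$. Given these, draw the $y_j$ independently, with law $\nu_+$ on $H\setminus D_J$, law $\nu_-$ on $D_J$, law $\nu$ on $T_J$, and law

$$
\nu_0=\Big\{1+\frac{\eta\psi}{2(M-1)\tau}\Big\}\gamma
$$

elsewhere.

The coordinates fall independently into these four classes, with probabilities proportional to $\frac12,\frac12,\tau$ and $(M-1)\tau$. By (6.9), a coordinate in $S$ has law $\gamma_v$. By the definition of $\nu_0$, a coordinate outside $S$ has law $\gamma$. This proves (i).

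Let $\mathbb P_0$ be the law under which $y$ is standard normal and independent of the layout. We show that the law of $(y,\mathcal L^0)$ is exponentially close to $\mathbb P_0$ in total variation.

By Pinsker's inequality, replacing $\nu_0$ by $\gamma$ changes the law by $O(\sqrt{b/M})$. Write $f_\pm$ and $f$ for the densities of $\nu_\pm$ and $\nu$ with respect to $\gamma$. After the replacement, the density of $(y,\mathcal L^0)$ with respect to $\mathbb P_0$ is $M^{-1}\sum_iF_i$, where

$$
F_i=\prod_{j\in H\setminus D_i}f_+(y_j)\prod_{j\in D_i}f_-(y_j)\prod_{j\in T_i}f(y_j).
$$

Under $\mathbb P_0$, condition on $H,T_1,\ldots,T_M$ and $y_H$. The $F_i$ are then independent. They have mean one because $f_++f_-=2$.

Choose $\rho'\in(\rho_0,\rho)$, and split each $F_i$ according to whether it exceeds $e^{\rho'b}$. Bound the first part by its conditional variance and the second by its mean. For $0<\lambda<1$ this gives

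$$
E_0\Big|\frac1M\sum_iF_i-1\Big|\le\Big(\frac{e^{\rho'b}}M\Big)^{1/2}+2e^{-\lambda\rho'b}E_0F_1^{1+\lambda}. \tag{6.17}
$$

By independence of the coordinates, $E_0F_1^{1+\lambda}=\{1+b\zeta(\lambda)/N\}^N\le e^{b\zeta(\lambda)}$, where

$$
\zeta(\lambda)=\int\Big(\tfrac12f_+^{1+\lambda}+\tfrac12f_-^{1+\lambda}+\tau f^{1+\lambda}\Big)d\gamma-(1+\tau).
$$

This is finite for $\lambda\le1$ because $v<2$. Also $\zeta(0)=0$ and $\zeta'(0)=\rho_0<\rho'$. So for a small fixed $\lambda$, both terms in (6.17) are exponentially small in $b$.

It follows that the law of $(y,\mathcal L^0)$ is also exponentially close to the product of its own marginals. Conditionally on $y$, couple $\mathcal L^0$ maximally with a layout $\mathcal L$ having the unconditional layout distribution. Then (ii) holds, the law of $(y,S)$ is unchanged, and $P(\mathcal L\ne\mathcal L^0)$ is exponentially small.

Finally, binomial tail bounds show that $H$, $D_J$ and $T_J$ satisfy (3.2) except with exponentially small probability. This proves (iii). $\square$

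*Proof of Theorem 3.1(a).* Apply Lemma 3.1 independently in the $m$ blocks, and fill the remaining coordinates of $y$ with independent standard normal variables. Let $\mathcal A$ be the resulting list (3.3). Let $\alpha$ be the union of those sets $S_g$ for which $|S_g|\le2\tau b$.

By Markov's inequality, the event in (iii) fails in more than $m/b^2$ blocks with probability at most $b^2e^{-cb}$. Hence

$$
P(\alpha\in\mathcal A)\to1. \tag{6.18}
$$

In all but $o_p(m)$ blocks, every option has at least $3b/4$ elements. So, with probability tending to one, every model in $\mathcal A$ has dimension at least $d/2$. The restriction on $R^*$ in (1.2) then holds with $c=\frac14$ for all means.

Suppose that a coherent method is optimal on all sequences of two-model lists and on all sequences of lists (3.3). By choosing the worst list for each $n$, we see that the convergence in (1.2) is uniform over these lists. It therefore applies to a random list and a random mean, provided that they are jointly independent of the noise. We use this twice.

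*First account.* Draw $\mu$ from its conditional law under the sparse prior, given $y$ and the sets $S_g$. By (i), $e=y-\mu$ is standard normal and independent of $(\mu,\alpha)$. We have

$$
|\alpha|=(\tau+\tfrac12)d+o_p(d),\qquad \|\mu\|^2=(\tau-\tfrac12+2\delta)d+o_p(d).
$$

The squared norms of $\mu$ outside $\alpha$ and inside $\beta$ both have expectation $o(d)$. Thus

$$
L(\alpha)=(\tau+\tfrac12)d+o_p(d),\qquad L(\beta)=(\tau+\tfrac12+\delta)d+o_p(d). \tag{6.19}
$$

Consequently,

$$
P\{\hat\alpha(y,\{\alpha,\beta\})\ne\beta\}\to1. \tag{6.20}
$$

*Second account.* Draw $\tilde\mu$ from its conditional law under the sparse prior given $y$ alone, conditionally independently of everything else. By (ii), $\tilde\mu$, $\tilde e=y-\tilde\mu$ and the layouts are mutually independent, and $\tilde e$ is standard normal. Write $\tilde L$ for the loss relative to $\tilde\mu$. The expansion of $L(\beta)$ in (6.19) holds also for $\tilde L(\beta)$.

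In block $g$, let $\tilde\mu_g$ be the mean and put

$$
G_g=\min_A(\|\tilde e_A\|^2-\|\tilde\mu_A\|^2),
$$

the minimum being over the menu. Except with probability $O(b^2/M)$, the support of $\tilde\mu_g$ misses $H$ and meets each tail in at most one coordinate. The largest squared entry of $\tilde\mu_g$ is $O_p(\log b)$. Also $\|\tilde e_H\|^2=b+o_p(b)$, while (6.11) bounds the noise in every alternative from below by $\tau b/4$. Hence $G_g/b\to1$ in probability.

Both $G_g$ and $\|\tilde\mu_g\|^2$ have second moments $O(b^2)$, since $|G_g|\le\|\tilde e_H\|^2+\|\tilde\mu_g\|^2$. Thus $G_g/b\to1$ in mean, and $\sum_gG_g=d+o_p(d)$. By the Cauchy–Schwarz inequality, the sum of $|G_g|+\|\tilde\mu_g\|^2$ over any set of at most $m/b^2$ blocks is $O_p(m)$, uniformly over such sets. Therefore

$$
\min_{\alpha'\text{ composite}}\tilde L(\alpha')\ge\|\tilde\mu\|^2+d-o_p(d)=(\tau+\tfrac12+2\delta)d-o_p(d). \tag{6.21}
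$$

This exceeds $\tilde L(\beta)$ by $\delta d-o_p(d)$. Consequently,

$$
P\{\hat\alpha(y,\mathcal A)=\beta\}\to1. \tag{6.22}
$$

Statements (6.18), (6.20) and (6.22) contradict (1.3). The lists (3.3) are attainable by Proposition 3.1, and two-model lists are attainable by Lemma 6.1. This proves (a). $\square$

*Proof of Theorem 3.1(b).* Keep the preceding construction, and write $\alpha_g$ and $H_g$ for the part of $\alpha$ and the base in block $g$. By convergence in mean within each block,

$$
\sum_g\Big\{\big|\|y_{\alpha_g}\|^2-(2\tau+2\delta)b\big|+\big||\alpha_g|-(\tau+\tfrac12)b\big|+\big||H_g|-b\big|\Big\}=o_p(d).
$$

Also $|\alpha\cap\beta|=o_p(d)$ and $\|y_\beta\|^2=(1-\delta)d+o_p(d)$, and $\alpha_g$ is an alternative in all but $o_p(m)$ blocks.

By Fubini's theorem, we can fix a sequence of layouts conditionally on which these statements remain true, together with (6.18), (6.21), the expansion of $\tilde L(\beta)$ and the lower bound $d/2$ on dimensions. This fixes an attainable sequence of lists, without reference to any penalty.

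Suppose that a penalized rule is optimal on these lists. By the second account, it selects $\beta$ with conditional probability tending to one. So for each large $n$ we can fix a realization $(y,\alpha)$ at which it selects $\beta$, $\alpha\in\mathcal A$, and the above remainders are $o(d)$ and $o(m)$. If $\alpha'\in\mathcal A$ agrees with $\alpha$ outside $o(m)$ blocks, then

$$
\mathrm{pen}(\alpha')-\mathrm{pen}(\beta)\ge\|y_{\alpha'}\|^2-\|y_\beta\|^2\ge(2\tau-1+3\delta)d-o(d). \tag{6.23}
$$

This is a deterministic restriction on the penalty.

Define a new mean $\mu^\circ$ as follows. In each block where $\alpha_g$ is an alternative, spread a squared norm of $(\tau-\frac12+\frac32\delta)b$ evenly over its tail. Put zero elsewhere. Observe $y^\circ=\mu^\circ+e^\circ$ with fresh noise. In this problem,

$$
L(\alpha)=(\tau+\tfrac12)d+o_p(d),\qquad L(\beta)=(\tau+\tfrac12+\tfrac12\delta)d+o_p(d).
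$$

In all but $o_p(m)$ blocks, $\alpha_g$ has loss $(\tau+\frac12)b+o(b)$, while every other option has loss at least $(\tau+\frac12+\delta)b$. For the base this follows from $|H_g|=b+o(b)$, and for the other alternatives from (6.11). Losses in the remaining blocks are nonnegative. An optimal rule must therefore, with probability tending to one, select a composite model $\hat\alpha$ that agrees with $\alpha$ outside $o_p(m)$ blocks.

The coordinates in $\hat\alpha\setminus\alpha$ contain only noise. Their sum of squares over the nonexceptional blocks is $o_p(d)$, by (6.12) and the Cauchy–Schwarz inequality. Over the exceptional blocks it is $O_p(m)$ by (6.2), since there are $e^{O(m)}$ possible sets, each of size at most $2\tau m/b$. Hence

$$
\begin{aligned}
\mathrm{pen}(\hat\alpha)-\mathrm{pen}(\beta)
&\le\|y^\circ_{\hat\alpha}\|^2-\|y^\circ_\beta\|^2\\
&\le\|y^\circ_\alpha\|^2-\|y^\circ_\beta\|^2+o_p(d)
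=(2\tau-1+\tfrac52\delta)d+o_p(d).
\end{aligned}
$$

This contradicts (6.23). $\square$

*Proof of Theorem 3.1(c).* Let $\mu=0$ and draw the layouts independently of $y$. Minimizing $C$ is the same as maximizing $\|y_\alpha\|^2-2|\alpha|$.

In one block, the data and layout have law $\mathbb P_0$. The proof of Lemma 3.1 shows that this is close in total variation to the law of $(y,\mathcal L^0)$. So, with probability tending to one, some alternative $A$ satisfies

$$
\|y_A\|^2-2|A|\ge-(1-2\delta)b-o(b).
$$

The corresponding value for the base is $-b+o_p(b)$, and it is never below $-4b$. For $\beta$ the value is $-(1-\delta)d+o_p(d)$.

Hence $C_p$ selects a composite model with probability tending to one. In all but $o_p(m)$ blocks, this model uses an alternative $A$ with $\|y_A\|^2\ge2|A|-b\ge(2\tau-2)b$. Its loss is therefore at least $(2\tau-2)d-o_p(d)$, whereas $L^*\le(1-\delta)d+o_p(d)$.

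Take $\tau\ge K$, and include these statements among those used to fix the layouts in the proof of (b). Since every model has dimension at least $d/2$, we also have $R^*(0)\ge r_n/4$. $\square$
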